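# On a Short Proof of Consistency for Guan's Subblock Variance Estimator Under a Corrected Block-Size Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Guan's consistency theorem for a subblock estimator of the variance of second-order statistics of intensity reweighted stationary point processes with known intensity. One variance inequality replaces the usual case-by-case expansion of products of pair and triple sums. We use Guan's boundedness, moment and weak dependence conditions, with misprints corrected. We require the area of the block to be small relative to that of its set of admissible shifts. The original statement requires this only relative to the window. The two requirements agree for the usual choices of block, but a counterexample shows that the original one is insufficient in general. The same inequality gives Guan's mean squared error rate for square windows under his bias and covariance decay conditions, the former imposed on both blocks and windows. His fourth-moment condition on the estimated mean is not needed.

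**Keywords:** Consistency; Inhomogeneous point processes; Second-order statistics; Subsampling

## 1. INTRODUCTION

Consider a simple point process $N$ on $\mathbb R^2$ with known intensity $\lambda(\cdot)$, observed in a bounded convex window $W$. Write $|A|$ for the area of a set $A$. For a tuple $\mathbf x=(x_1,\dots,x_k)$ of points in the plane, put $\Lambda(\mathbf x)=\lambda(x_1)\cdots\lambda(x_k)$ and $\mathbf x+s=(x_1+s,\dots,x_k+s)$. We take $N$ to be intensity reweighted stationary (Baddeley, Møller, and Waagepetersen 2000), in the sense that for $k=2,3,4,6$ its $k$th-order intensity function is

$$\Lambda(\mathbf x)G_k(\mathbf x),\qquad G_k(\mathbf x)=g_k(x_2-x_1,\dots,x_k-x_1). \tag{1}$$

The empirical $K$-function and related summaries are built from statistics of the form

$$\sum_{u,v\in N\cap B}^{\ne}\frac{f(u,v)}{\lambda(u)\lambda(v)},$$

where $B\subset W$, $f$ is symmetric and measurable, and $\neq$ restricts the sum to distinct points. Guan (2009) estimated the variance of such a statistic by pooling over shifted copies of $B$. His main result, Theorem 1, asserts consistency when $B$ is small. His Theorem 2 gives a rate for the subsampling estimator used when $B=W$. We refer to his equations as (G9), (G10), and so on.

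The estimator involves sums over pairs, triples and quadruples of events. The variance of such a sum is usually bounded by listing the ways in which two tuples can share events and estimating an integral for each. For pairs, see Waagepetersen and Guan (2009, lemma 1) and Svane, Biscio, and Waagepetersen (2023). Two ordered triples can share events in 33 ways. Nine of these lead to fifth-order intensities, on which Guan states no condition. Biscio and Waagepetersen (2019) studied a related subsampling estimator under $\alpha$-mixing, which is not assumed here.

Our proof has two ingredients. The first is a single inequality for pooled pair and triple sums. It charges each overlap to a shared event, so that all overlap patterns are bounded at once. The second is an identity that expresses the estimator through such sums and an ordinary subsampling variance. The latter is handled by the familiar averaging of covariances (Carlstein 1986; Sherman 1996). Neither theorem requires a cumulant expansion, a mixing inequality or an assumption on $g_5$.

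The only earlier proofs known to us are in the supplement to Guan (2009), which we were unable to consult. Our comparison is therefore with the standard expansion just described. Guan's conditions suggest that he also used the identity, and we do not claim it as new.

Guan's Theorem 1 cannot be proved exactly as printed. A block of small area may be wedged in the window with almost no room to move, and the estimator can then be inconsistent (Proposition 1). We correct this by comparing $|B|$ with the area of the set of admissible shifts.

Section 2 sets out the notation and the inequality. Sections 3 and 4 treat the two theorems, Section 5 contains closing remarks, and the Appendix gives the proofs.

## 2. THEORETICAL BACKGROUND

### 2.1 Reweighted Sums on Shifted Blocks

Let $B\subset W$ be convex, and put

$$b=|B|,\qquad D=W(B)=\{s:B+s\subset W\},\qquad \langle X_s\rangle=\frac1{|D|}\int_DX_s\,ds.$$

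We always suppose that $b>0$ and $|D|>0$, as is needed to define the estimator. Let $N_s=\{u\in B:u+s\in N\}$. For a bounded measurable function $h$ on $B^k$, define

$$M_s(h)=\frac1b\sum_{\mathbf x\in N_s^k}^{\ne}\frac{h(\mathbf x)}{\Lambda(\mathbf x+s)},\qquad\text{so that}\qquad EM_s(h)=\frac1b\int_{B^k}h(\mathbf x)G_k(\mathbf x)\,d\mathbf x. \tag{2}$$

The second equality is Campbell's formula, and its right side does not depend on $s$. We need the kernels

$$h_{1,s}(u,v)=\frac{f(u,v)^2}{\lambda(u+s)\lambda(v+s)},\qquad h_{2,s}(u,v,w)=\frac{f(u,v)f(u,w)}{\lambda(u+s)},$$

and $h_4(u,v,w,z)=f(u,v)f(w,z)$. Two pairs have two, one or no points in common, and hence

$$bM_s(f)^2=2M_s(h_{1,s})+4M_s(h_{2,s})+M_s(h_4). \tag{3}$$

Put $\mu=EM_s(f)$ and $T_s=\sqrt b\,[M_s(f)-\mu]$. By (3), the target variance is

$$V(B)=\operatorname{var}(T_0)=2V_1(B)+4V_2(B)+V_3(B),$$

where $V_i(B)=EM_0(h_{i,0})$ for $i=1,2$, and $V_3(B)=EM_0(h_4)-b\mu^2$.

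### 2.2 A Variance Bound for Pooled Sums

For $k$-tuples $\mathbf x$ and $\mathbf y$, let $\Delta_k(\mathbf x,\mathbf y)=G_{2k}(\mathbf x,\mathbf y)-G_k(\mathbf x)G_k(\mathbf y)$. Suppose that there are finite positive constants $c,c_1,c_2$ such that, for all values of the free variables,

$$|f(u,v)|\le c,\qquad \int_{\mathbb R^2}|f(u,v)|\,dv\le c, \tag{4}$$

$$c_1\le\lambda\le c_2,\qquad G_k\le c\quad(k=2,3,4), \tag{5}$$

$$\int_{\mathbb R^2}|\Delta_k(\mathbf x,\mathbf y+t)|\,dt\le c\quad(k=2,3). \tag{6}$$

Conditions (4) and (5) are (G9) and (G10). The function $f$ may change sign, and it need not be translation invariant or of finite range.

Condition (6) combines (G11) and (G12). The latter is printed with $g_6(u_1,\dots,u_5)$ where the pattern of (G11) calls for $g_6(u_1,u_2,u_3,u_3+u_4,u_3+u_5)$. We treat this as a misprint. The printed version moves one point instead of a triple, and it generally fails for the cluster processes that Guan offers as examples.

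**Lemma 1.** *Assume (4)–(6). Let $k\in\{2,3\}$, and let $h_s(\mathbf x)$ be jointly measurable in $(s,\mathbf x)$ with*

$$|h_s(\mathbf x)|\le\kappa H(\mathbf x),\qquad H(\mathbf x)=\prod_{j=2}^k|f(x_1,x_j)|.$$

*Then, for a constant $C$ depending only on $\kappa,c,c_1,c_2$,*

$$\operatorname{var}\langle M_s(h_s)\rangle\le C\,\frac{(1+b)^{k-2}}{|D|}. \tag{7}$$

From now on, $C$ denotes a constant that may change between occurrences but does not depend on the block, the window or the shifts.

## 3. VARIANCE ESTIMATION FOR A SMALL BLOCK

### 3.1 The Estimator

In our notation, Guan's estimator is $\hat V(B)=2\hat V_1+4\hat V_2+\hat V_3$, where

$$\hat V_i=\langle M_s(h_{i,0})\rangle\quad(i=1,2),\qquad \hat V_3=\langle M_s(h_4)\rangle-b\hat\mu^2,\qquad \hat\mu=\langle M_s(f)\rangle.$$

Define

$$Y=\langle T_s^2\rangle,\qquad Z=\langle T_s\rangle^2=b(\hat\mu-\mu)^2,\qquad Q_i=\langle M_s(h_{i,s})\rangle\quad(i=1,2).$$

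Then $Y-Z=b\langle M_s(f)^2\rangle-b\hat\mu^2$ and $E(b\hat\mu^2)=b\mu^2+EZ$. Together with (2) and (3), these give

$$\hat V_3+Z=Y-2Q_1-4Q_2,\qquad E(\hat V_3+Z)=V_3(B). \tag{8}$$

Under (4)–(6), Lemma 1 applies to $\hat\mu$, $\hat V_1$, $\hat V_2$, $Q_1$ and $Q_2$. Consequently,

$$EZ+\sum_{i=1}^2\left[\operatorname{var}(\hat V_i)+\operatorname{var}(Q_i)\right]\le C\,\frac{1+b}{|D|}. \tag{9}$$

Only the variance of $Y$ remains to be controlled.

### 3.2 Theoretical Justification

Take bounded convex sets $B_n\subset W_n$, and form all the quantities above from this pair. Let $A_n$ be the union of the closed unit disc and $B_n-B_n=\{u-v:u,v\in B_n\}$. Suppose that there is a nonnegative function $\varepsilon(d)$, tending to zero as $d\to\infty$, such that for all $n$, $s$ and $t$,

$$\operatorname{var}(T_s^2)\le c, \tag{10}$$

$$\operatorname{cov}(T_s^2,T_t^2)\le\varepsilon(d)\quad\text{whenever }t-s\notin dA_n. \tag{11}$$

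Suppose also that

$$|B_n|/|W_n(B_n)|\to0. \tag{12}$$

Condition (10) is (G13), because $T_s^2$ is Guan's $\tilde V(s,B_n)$. Here we correct a second misprint. His formula centers the pair sum at $\mu(B_n)$, whereas its mean is $|B_n|\mu(B_n)$.

Condition (11) follows from (G14), understood to hold uniformly in $n$. Indeed, (G14) is the same requirement with $A_n$ replaced by the unit disc. Our weaker version places no restriction on overlapping blocks.

Condition (12) replaces Guan's assumption that $W_n$ is a convex averaging sequence with $|B_n|/|W_n|\to0$. His assumption implies ours whenever $B_n$ fits inside a translate of $\theta W_n$ for some fixed $\theta<1$. In that case the identity $\theta W_n+(1-\theta)W_n=W_n$ gives $|W_n(B_n)|\ge(1-\theta)^2|W_n|$. This covers fixed blocks, small copies of the window, and all blocks whose diameter is at most $\theta$ times the inradius of the window.

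**Theorem 1.** *Under (4)–(6) and (10)–(12), $E|\hat V(B_n)-V(B_n)|\to0$. In particular, $\hat V(B_n)-V(B_n)\to0$ in probability.*

Some correction of the original geometric assumption is unavoidable.

**Proposition 1.** *Let $N$ be a unit-rate Poisson process. There are a function $f$, increasing squares $W_n$ with sides tending to infinity, and convex sets $B_n\subset W_n$ with the following properties. Conditions (G9)–(G14) hold, both as printed and as corrected, $|W_n(B_n)|>0$, and $|B_n|/|W_n|\to0$. Nevertheless, $V(B_n)\to3$ while $\hat V(B_n)\to0$ in probability.*

## 4. VARIANCE ESTIMATION FOR THE WHOLE WINDOW

### 4.1 The Estimator

When the statistic is computed on all of $W$, there are no shifts to pool. Guan then estimates the component $V_3(W)$ by $\hat V_3(B)$ for a large subblock $B$. Its error consists of the deterministic difference $V_3(B)-V_3(W)$ and a random part, to which (8) and (9) apply.

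### 4.2 Theoretical Justification

Take $W_n$ to be a square of side $n$ and $B_n\subset W_n$ a square of side $l_n\ge1$, with $l_n\to\infty$ and $l_n/n\to0$. Suppose that for some $\eta$ and some $\alpha>2$, and for all $n$,

$$|V_3(A)-\eta|\le c|A|^{-1/2}\quad\text{for }A=B_n\text{ and }A=W_n, \tag{13}$$

$$\operatorname{cov}(T_s^2,T_t^2)\le c\,(\|s-t\|/l_n)^{-\alpha}\quad\text{for }s\ne t. \tag{14}$$

Condition (13) is (G16). Guan displays it for $B_n$ only, and we read it as applying also to $W_n$. A bound for $W_n$ is implicit in his conclusion. Our proof shows that, given the other assumptions, that conclusion holds exactly when $[V_3(W_n)-\eta]^2$ has the stated order.

Condition (14) is weaker than (G18) by a factor of $l_n^\alpha$. We read (G18) as a condition on $\tilde V$, as Guan's accompanying text specifies. His condition (G17), on the variance of $(\hat\mu-\mu)^2$, is not required.

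**Theorem 2.** *For these squares, conditions (4)–(6), (10), (13) and (14) imply*

$$E\{[\hat V_3(B_n)-V_3(W_n)]^2\}=O\!\left(\frac1{|B_n|}+\frac{|B_n|}{|W_n|}\right).$$

## 5. DISCUSSION

The argument is short because pooling does two jobs. For tuples with no common event, the average over shifts supplies exactly the integral in (6). For tuples with a common event, the shifts whose blocks contain that event have area at most $b$, and the Cauchy–Schwarz inequality reduces the problem to a single block.

We do not claim that (12) is necessary for every individual process and kernel. Like Guan's two theorems, ours concern a known intensity. We have not treated his further remarks on an estimated intensity or on the unpooled estimators of $V_1(W)$ and $V_2(W)$.

## APPENDIX: PROOFS

We use one geometric fact: a bounded planar convex set satisfies $|B-B|\le6|B|$ (Rogers and Shephard 1957).

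### A.1 Proof of Lemma 1

Let $U=\langle M_s(h_s)\rangle$. Its square is an integral over $(s,t)\in D^2$ of a sum over tuples $\mathbf x\in N_s^k$ and $\mathbf y\in N_t^k$. As for classical $U$-statistics (Hoeffding 1948), write $U^2=I+J$, where $I$ collects the terms in which $\mathbf x+s$ and $\mathbf y+t$ have no common event.

*Disjoint tuples.* By (4), $\int_{B^k}H\le Cb$. Apply Campbell's formula and integrate over $t$ first, using (6). This gives

$$|EI-(EU)^2|\le\frac{\kappa^2}{b^2|D|^2}\int_{B^{2k}}H(\mathbf x)H(\mathbf y)\int_{D^2}|\Delta_k(\mathbf x+s,\mathbf y+t)|\,dt\,ds\,d\mathbf x\,d\mathbf y\le\frac C{|D|}.$$

The same estimate shows that the integrals involved converge absolutely.

*Overlapping tuples.* Let $r_s(u)$ be the sum of $H(\mathbf x)$ over all $k$-tuples of distinct points of $N_s$ that contain $u$. Charge each term of $J$ to a shared event $z$. Since $r_s(z-s)$ vanishes unless $s\in z-B$, a set of area $b$, the Cauchy–Schwarz inequality gives

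$$|J|\le\frac C{b^2|D|^2}\sum_{z\in N}\left[\int_Dr_s(z-s)\,ds\right]^2\le\frac C{b|D|^2}\int_D\sum_{u\in N_s}r_s(u)^2\,ds.$$

It therefore suffices to prove, for each $s$, that

$$E\sum_{u\in N_s}r_s(u)^2\le Cb(1+b)^{k-2}. \tag{A.1}$$

*A single block.* All sums below run over $N_s$. Let $\delta(u)=\sum_{v\ne u}|f(u,v)|$. If $k=2$, then $r_s=2\delta$. If $k=3$, then

$$r_s(u)\le\delta(u)^2+2\sum_{v\ne u}|f(u,v)|\delta(v).$$

The Cauchy–Schwarz inequality, the bound $pq^2\le(p^3+2q^3)/3$ for $p,q\ge0$, and the symmetry of $f$ give

$$\sum_u\Big[\sum_{v\ne u}|f(u,v)|\delta(v)\Big]^2\le\sum_{u,v}^{\ne}|f(u,v)|\delta(u)\delta(v)^2\le\sum_u\delta(u)^4.$$

This is a weighted case of a known bound on walks in a graph (Fiol and Garriga 2009). For both values of $k$ we obtain

$$\sum_ur_s(u)^2\le C\sum_u\delta(u)^{2k-2}\le C\sum_{j=1}^{2k-2}S_j,\qquad S_j=\sum_{u,v_1,\dots,v_j}^{\ne}\prod_{i=1}^j|f(u,v_i)|.$$

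For the second inequality, expand the power of $\delta(u)$ and bound repeated factors by $c$. By (4) and (5), $ES_j\le Cb$ for $j\le3$. Thus (A.1) will follow from $ES_4\le Cb(1+b)$.

*Adding a sixth point.* This last bound would be immediate if $g_5$ were bounded. To avoid that assumption, let $m$ be the number of points of $N_s$. If $m\le b+5$, there are at most $1+b$ choices of $v_4$, so $S_4\le c(1+b)S_3$. Otherwise $(m-5)/b>1$. Since $S_4=0$ for $m<5$, in every case

$$S_4\le c(1+b)S_3+\frac{(m-5)S_4}b. \tag{A.2}$$

Now $(m-5)S_4$ is a sum over six distinct points, the last of which carries no weight. Using $G_6\le c^2+|\Delta_3|$ and (4), we find

$$\begin{aligned}E[(m-5)S_4]&\le C\int_{B^3}H(\mathbf x)\int_{B^3}|f(x_1,y_1)f(x_1,y_2)|\,G_6(\mathbf x,\mathbf y)\,d\mathbf y\,d\mathbf x\\&\le C\int_{B^3}H(\mathbf x)\left[b+\int_{B^3}|\Delta_3(\mathbf x,\mathbf y)|\,d\mathbf y\right]d\mathbf x.\end{aligned}$$

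In the inner integral write $\mathbf y=(0,p,q)+t$ with $p,q\in B-B$. By (6), this integral is at most $c|B-B|^2\le36cb^2$. Hence $E[(m-5)S_4]\le Cb^2(1+b)$, and (A.2) gives $ES_4\le Cb(1+b)$. ∎

### A.2 Proof of Theorem 1

By passing to subsequences, we may suppose that either $b$ is bounded away from zero or $b\to0$.

In the first case, (12) gives $\rho_n=(1+b)/|D|\to0$. By (8),

$$\hat V(B_n)+Z=Y+2(\hat V_1-Q_1)+4(\hat V_2-Q_2),$$

and this variable has mean $V(B_n)$. It follows from (9) that

$$E|\hat V(B_n)-V(B_n)|\le\sqrt{\operatorname{var}(Y)}+C\sqrt{\rho_n}+C\rho_n.$$

To bound $\operatorname{var}(Y)$, use (10) and the Cauchy–Schwarz inequality when $t-s\in dA_n$, and use (11) otherwise. Since $|A_n|\le\pi+6b$,

$$\operatorname{var}(Y)=\frac1{|D|^2}\int_{D^2}\operatorname{cov}(T_s^2,T_t^2)\,ds\,dt\le\varepsilon(d)+6cd^2\rho_n.$$

Letting $n\to\infty$ and then $d\to\infty$ proves the claim.

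In the second case, the estimator and its target both vanish in the limit. For $b\le1$, (2) and (5) give $E|M_s(h)|\le Cb$ for each of our kernels. Since $\hat\mu^2\le\langle M_s(f)^2\rangle$, (3) also gives $E(b\hat\mu^2)\le Cb$. Therefore $E|\hat V(B_n)|+V(B_n)\le Cb\to0$. ∎

### A.3 Proof of Theorem 2

Here $b=l_n^2\ge1$ and $|D|/|W_n|\to1$. By (10) and (14),

$$\operatorname{var}(Y)\le\frac c{|D|}\int_{\mathbb R^2}\min\{1,(\|t\|/l_n)^{-\alpha}\}\,dt\le\frac{Cb}{|D|}.$$

By (8), $EY=V_3(B_n)+2EQ_1+4EQ_2$, which is bounded because of (4), (5) and (13). Since $0\le Z\le Y$,

$$Z^2\le Z\,EY+Z(Y-EY)\le Z\,EY+\tfrac12Z^2+\tfrac12(Y-EY)^2.$$

Thus $E(Z^2)\le2\,EZ\,EY+\operatorname{var}(Y)\le Cb/|D|$ by (9). Another application of (8) and (9) gives

$$E\{[\hat V_3(B_n)-V_3(B_n)]^2\}\le2\operatorname{var}(Y-2Q_1-4Q_2)+2E(Z^2)\le\frac{Cb}{|D|}.$$

Finally, (13) gives $[V_3(B_n)-V_3(W_n)]^2\le4c^2/b$. ∎

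### A.4 Proof of Proposition 1

Fix signs $\sigma_j\in\{-1,1\}$ such that $\sigma_1+\dots+\sigma_n=0$ for infinitely many $n$ and

$$a_n=\frac1n\max_{1\le k<n}\Big|\sum_{j=1}^{n-k}\sigma_j\sigma_{j+k}\Big|\to0.$$

Independent uniform signs have both properties almost surely. The first is the recurrence of simple random walk. For the second, the products $\sigma_j\sigma_{j+k}$ are independent uniform signs for each fixed $k$. Hoeffding's (1963) inequality gives $P(a_n>\tau)\le2ne^{-n\tau^2/2}$, and the Borel–Cantelli lemma applies.

Let $R_j=(j-1,j)^2$. Set $f(u,v)=\sigma_j$ if $u,v\in R_j$ for some $j\ge1$, and $f(u,v)=0$ otherwise. Let $B_n$ be the convex hull of $R_1\cup\dots\cup R_n$, and let $W_n=[0,n+n^{-2}]^2$. Then $b=2n-1$, $b/|W_n|\to0$ and $D=[0,n^{-2}]^2$.

Retain only those $n$ for which $\sigma_1+\dots+\sigma_n=0$. Then $\mu=0$, so the printed and corrected definitions of $\tilde V$ agree. Conditions (G9)–(G12) hold in either form, because $\lambda$ and all the $g_k$ equal one. Moreover,

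$$T_s=b^{-1/2}\sum_{j=1}^n\sigma_j\xi_j(s),\qquad \xi_j(s)=N(R_j+s)[N(R_j+s)-1]-1.$$

For fixed $s$, the $\xi_j(s)$ are independent with mean 0 and variance 6. Hence $V(B_n)=6n/(2n-1)\to3$.

To check (G13) and (G14), use the identity for centered variables

$$\operatorname{cov}(T_s^2,T_t^2)=2\operatorname{cov}(T_s,T_t)^2+\operatorname{cum}(T_s,T_s,T_t,T_t).$$

The squares $R_j+s$ and $R_{j+k}+t$ meet for at most two values of $k$, and these values do not depend on $j$. A joint cumulant of four $\xi$'s vanishes unless their squares have a connected union. The last term is therefore $b^{-2}$ times a sum of $O(n)$ bounded terms, so it is $O(1/n)$ uniformly in $s$ and $t$. Taking $s=t$ proves (G13).

If $\|s-t\|>2$, the value $k=0$ is excluded. Since $\operatorname{cov}[\xi_j(s),\xi_{j+k}(t)]$ is bounded and does not depend on $j$, we obtain $|\operatorname{cov}(T_s,T_t)|\le Ca_n$. If $\|s-t\|>2n$, then $T_s$ and $T_t$ are independent. Hence, for $d>2$,

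$$\sup_n\sup_{\|s-t\|>d}|\operatorname{cov}(T_s^2,T_t^2)|\le C\sup_{n\ge d/2}(a_n^2+n^{-1}).$$

The right side tends to zero as $d\to\infty$, which proves (G14).

Finally, $\lambda$ is constant, so $Q_i=\hat V_i$ and $\hat V(B_n)=\langle T_s^2\rangle-\langle T_s\rangle^2$. The variable $T_s$ is constant over $s\in D$ unless some event lies within distance $2n^{-2}$ of the boundary of one of $R_1,\dots,R_n$. This has probability $O(1/n)$. Therefore $P\{\hat V(B_n)=0\}\to1$. ∎
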